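\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\zz}{\mathbb Z}
\newcommand{\rr}{\mathbb R}
\newcommand{\cc}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\vones}{\mathbf 1}
\newcommand{\Sym}{\mathcal S_n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Id}{Id}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
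\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the Size and Number of Lattice-Free Orbit Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An integral vector is a \emph{core point} of a permutation group if the convex hull of its orbit has no integral points besides its vertices. Herr, Rehn and Sch\"urmann proved that a $2$-homogeneous group of degree $n$ has finitely many core points up to translation, all within distance $O(n^{3/2})$ of the fixed space. We prove an asymptotically sharp form of this theorem. The distance is always less than $n$, and infinite families of groups attain $(1-o(1))n$. The same holds for the box width. For every $2$-homogeneous group other than the alternating and symmetric groups, the number of core points up to translation is $n^{(1/2+o(1))n}$.
\end{abstract}

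\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Consider a permutation group $\Gamma\le\Sym$ with its action on the coordinates of $\rr^n$. A vector $z\in\zz^n$ is a \emph{core point} if its orbit polytope $\conv(\Gamma z)$ is lattice-free, meaning that $\conv(\Gamma z)\cap\zz^n=\Gamma z$. The notion comes from symmetric integer optimization (see \cite{BHJ,HRS13}): in looking for an integral point of a $\Gamma$-invariant convex set, only core points need to be tested. The cost of such a search depends on how large core points can be and on how many there are.

Herr, Rehn and Sch\"urmann \cite[Corollary~10]{HRS} showed that a $2$-homogeneous group has finitely many core points up to translation by the all-ones vector $\vones$. For coordinate sum $k\in\{1,\dots,n-1\}$ they bound the distance to $\lin\vones$ by $(n-1)\sqrt{k(n-k)/n}$. The box width $\max z_i-\min z_i$ is at most $n-3$ for $2$-transitive groups and, by a result of Rehn, less than $1.09(n-1)$ for all $2$-homogeneous groups \cite[Proposition~11, Theorems~12 and~17]{HRS}. This confines the number of core points between $2^n-1$, which counts $0/1$-vectors, and $n^{(1+o(1))n}$. The core points they computed up to degree twelve stay well below these bounds. Ladisch and Sch\"urmann \cite{LS} later proved finiteness for more groups under a coarser equivalence. We know of no later improvement of the bounds themselves.

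In this paper we determine the true growth of all three quantities, as summarized in Table~\ref{tab:overview}. For the alternating and symmetric groups all core points are translates of $0/1$-vectors \cite{BHJ}. The last column of the table shows that these are the only exceptions in large degree. The upper bounds on distance and box width are attained up to a factor $1-o(1)$, for instance by $\mathrm{AGL}(1,q)$. In particular, the bound $n-3$ is asymptotically optimal.

\begin{table}[htb]
\caption{Core points of $2$-homogeneous groups. The lower bounds hold for every such group not containing the alternating group.}\label{tab:overview}
\begin{tabular}{llll}
\toprule
 & bound in \cite{HRS} & new upper bound & new lower bound\\
\midrule
largest distance & $\frac12(n-1)\sqrt n$ & $\sqrt{n(n-1)}$ & $(\frac1{16}-o(1))n$\\[2pt]
largest box width & $1.09(n-1)$ & $n-1$ & $(\frac1{16}-o(1))n$\\[2pt]
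number & $n^{(1+o(1))n}$ & $(6\sqrt n)^n$ & $n^{(1/2-o(1))n}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:basic} fixes notation and collects known facts. In Section~\ref{sec:distance} we obtain the distance bound from a volume bound. The method there follows Luo \cite[Section~2.2 and Theorem~5.1]{Luo}, who finds lattice points by combining polynomial interpolation with H\"ormander's theorem and a lemma of Liu. Our addition is that an irreducible symmetry group balances the interpolation degrees automatically, so that volume alone forces a lattice point. Section~\ref{sec:width} bounds the box width and constructs the extremal examples. In Section~\ref{sec:count} we count core points by showing that suitable random vectors with entries of size $n^{1/2-\eps}$ are core points.

\section{Basic definitions and tools}\label{sec:basic}

\subsection{Permutation groups and core points}

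Throughout, $n\ge4$ and $[n]=\{1,\dots,n\}$. We identify permutations with their matrices. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and for the operator norm of a matrix.

A group $\Gamma\le\Sym$ is \emph{$2$-homogeneous} if it is transitive on the two-element subsets of $[n]$. It is then transitive on $[n]$ and acts irreducibly on the real space $\vones^\perp$ (see \cite[Section~4]{HRS}). The \emph{box width} of a vector is $\bw(z)=\max z_i-\min z_i$.

\begin{definition}
For a $2$-homogeneous group $\Gamma$, let $\rad(\Gamma)$ and $\bw(\Gamma)$ be the largest values of $\dist(z,\lin\vones)$ and $\bw(z)$ among its core points. Let $N(\Gamma)$ be the number of core points up to translation by $\vones$, that is, the number of those with $0\le\scp z\vones\le n-1$. We call $\Gamma$ \emph{proper} if it does not contain the alternating group.
\end{definition}

The \emph{minimal degree} $m(\Gamma)$ is the least number of points moved by a non-identity element. Proper $2$-homogeneous groups of large degree satisfy
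\begin{equation}\label{eq:groups}
\log|\Gamma|=O(\log^3n)\qquad\text{and}\qquad m(\Gamma)\ge n/4 .
\end{equation}
For $2$-transitive groups these are theorems of Pyber \cite{Pyb} and Bochert (see \cite[Section~5.4]{DM}). The remaining groups lie in $\mathrm{A\Gamma L}(1,n)$ by Kantor \cite{Kan}. They have order at most $n^2\log_2n$, and their non-identity elements fix at most $\sqrt n$ points.

\subsection{Concentration inequalities}

We use three standard estimates. If $\xi\sim\mathcal N(0,\sigma^2\Id)$ and $f$ is $L$-Lipschitz, then
\begin{equation}\label{eq:gauss}
\Pr\big(|f(\xi)-\mathbb Ef(\xi)|\ge u\big)\le2\exp\big(-u^2/(2\sigma^2L^2)\big).
\end{equation}
If $f$ depends on $n$ independent variables and changes by at most $L$ when one of them is altered, then
\begin{equation}\label{eq:mcd}
\Pr\big(|f-\mathbb Ef|\ge u\big)\le2\exp\big(-2u^2/(nL^2)\big).
\end{equation}
Both can be found in \cite{BLM}. Finally, let $\bar Z$ be the average of $k$ independent copies of a random $n\times n$ matrix $Z$ with $\norm Z\le1$. The matrix Hoeffding inequality \cite{Tro} gives
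\begin{equation}\label{eq:tropp}
\Pr\big(\norm{\bar Z-\mathbb EZ}\ge u\big)\le2n\exp(-ku^2/32).
\end{equation}

\section{Core points are within distance $n$ of the fixed space}\label{sec:distance}

In this section we prove the following bound. Volume in a hyperplane parallel to $\vones^\perp$ is normalized so that $\conv(e_1,\dots,e_n)$ has volume one.

\begin{theorem}\label{thm:distance}
Let $\Gamma\le\Sym$ be $2$-homogeneous and let $z$ be a core point. Then $\conv(\Gamma z)$ has normalized volume at most $n^{n-1}$, and
\[
\dist(z,\lin\vones)\le\sqrt{n(n-1)}.
\]
\end{theorem}

Call a set $A\subset\rr^d$ \emph{irreducibly symmetric} if there is a finite group $G\le\GL_d(\rr)$, irreducible on $\rr^d$, such that $\gamma A$ is a translate of $A$ for every $\gamma\in G$. Most of the work goes into the next statement.

\begin{proposition}\label{prop:volume}
Let $P\subset\rr^d$ be an irreducibly symmetric polytope with vertices in $\zz^d$. If $d!\vol P>(d+1)^d$, then the interior of $P$ contains an integral point.
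\end{proposition}

\subsection{Interpolation determinants}

Let $A\subset\rr^d$ have $\nu\ge2$ elements. Let $\cP_m\subseteq\cc^A$ consist of the restrictions of polynomials of degree at most $m$, with $\cP_{-1}=0$. We put
\[
h_m=\dim\cP_m-\dim\cP_{m-1},\qquad D=\sum_{m\ge0}mh_m=\sum_{m\ge0}(\nu-\dim\cP_m).
\]
A set $\alpha=\{\alpha_1,\dots,\alpha_\nu\}\subset\zz_{\ge0}^d$ of exponents is \emph{admissible} if, for every $m$, exactly $h_m$ of them have degree $|\alpha_j|=m$. We fix an ordering of each such set.

\begin{lemma}\label{lem:leading}
Let $\alpha$ be admissible and let $p_1,\dots,p_\nu$ be polynomials with $\deg p_j\le|\alpha_j|$. Then $\det(p_j(a))_{a\in A,\,j\in[\nu]}$ depends only on the homogeneous parts of degree $|\alpha_j|$ of the $p_j$.
\end{lemma}

\begin{proof}
If $\deg p_j<m=|\alpha_j|$ for some $j$, then more than $\dim\cP_{m-1}$ columns lie in $\cP_{m-1}$, so the determinant is zero. The claim follows by multilinearity.
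\end{proof}

For a complex $d\times d$ matrix $g$ define
\[
\Delta_\alpha(g)=\det\big((ga)^{\alpha_j}\big)_{a\in A,\,j\in[\nu]},\qquad
\Phi(g)=\sum_{\alpha\text{ admissible}}\frac{|\Delta_\alpha(g)|^2}{\alpha_1!\cdots\alpha_\nu!}.
\]
Choosing a monomial basis of $\cc^A$ degree by degree shows that $\Phi(\Id)>0$. Symmetry enters only through the following lemma, whose proof is the convexity argument of Kempf and Ness \cite{KN}.

\begin{lemma}\label{lem:stable}
If $A$ is irreducibly symmetric, there is a $c>0$ such that $\Phi(g)\ge c\,|\det g|^{2D/d}$ for all $g$.
\end{lemma}

\begin{proof}
Replacing $A$ by $BA$ with $B\in\GL_d(\rr)$ replaces $\Phi(g)$ by $\Phi(gB)$. We may therefore assume that $G$ is orthogonal.

Let $u$ be unitary. The substitution $y\mapsto uy$ acts on the polynomials $y^\beta/\sqrt{\beta!}$ with $|\beta|=m$ by a unitary matrix $U_m$. Passing from $g$ to $ug$ thus transforms the vector of the numbers $\Delta_\alpha(g)/\sqrt{\alpha_1!\cdots\alpha_\nu!}$ by the unitary matrix $\bigotimes_m\bigwedge^{h_m}U_m$. Hence $\Phi(ug)=\Phi(g)$. By Lemma~\ref{lem:leading}, translating $A$ does not change $\Delta_\alpha$, so $\Phi(g\gamma)=\Phi(g)$ for $\gamma\in G$. Since $A$ is real, also $\Phi(\bar g)=\Phi(g)$.

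By polar decomposition it suffices to consider $g=e^H$ with $H$ Hermitian. The derivative of $H\mapsto\log\Phi(e^H)$ at $0$ has the form $H\mapsto\tr(QH)$ for a Hermitian matrix $Q$. The invariances above show that $Q$ is real and commutes with $G$. Its eigenspaces in $\rr^d$ are invariant, so $Q$ is scalar. From $\Phi(e^s\Id)=e^{2Ds}\Phi(\Id)$ we get $Q=(2D/d)\Id$.

Write $H=u^*H_0u$ with $u$ unitary and $H_0$ real diagonal. Then $\Phi(e^{sH})=\Phi(e^{sH_0}u)$ is a non-negative combination of real exponentials in $s$, so its logarithm is convex. Comparison with the tangent at $s=0$ gives $\log\Phi(e^H)\ge\log\Phi(\Id)+(2D/d)\tr H$.
\end{proof}

For $A\subset\zz^d$ let $V_A$ be the span of the Laurent monomials $X^a$, $a\in A$, regarded as functions on $\Omega=(\cc\setminus\{0\})^d$.

\begin{lemma}\label{lem:integrable}
Let $A\subset\zz^d$ be irreducibly symmetric, let $f_1,\dots,f_\nu$ be a basis of $V_A$ and let $F=f_1\cdots f_\nu$. Then $|F|^{-2c}$ is locally integrable on $\Omega$ for $0<c<d/D$.
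\end{lemma}

\begin{proof}
By resolution of singularities \cite{Hir} there is a proper birational morphism $\mu\colon Y\to\Omega$, with $Y$ smooth, that has the following property. Each point of $Y$ is the origin of local coordinates $y$ in which $F\circ\mu$ and the Jacobian determinant of $\mu$ are $\prod y_i^{p_i}$ and $\prod y_i^{q_i-1}$, up to nowhere vanishing factors. By change of variables it is enough to show $cp_i<q_i$. We prove $p_i\le(D/d)q_i$.

Write $\mu(y)=(e^{x_1(y)},\dots,e^{x_d(y)})$ locally. Let $\vartheta_i=y_i\,\partial/\partial y_i$ and let $g(y)$ be the matrix $(\vartheta_ix_k)_{i,k}$. Then $\det g(y)$ is $\prod y_i^{q_i}$ up to a nowhere vanishing factor. By the chain rule,
\[
\vartheta^\beta e^{\scp a{x(y)}}=e^{\scp a{x(y)}}\big((g(y)a)^\beta+\text{terms of lower degree in }a\big).
\]
Lemma~\ref{lem:leading} therefore gives, for every admissible $\alpha$,
\[
\det\big(\vartheta^{\alpha_j}(f_l\circ\mu)\big)_{l,j}=C\,\Delta_\alpha(g(y))\prod_{a\in A}e^{\scp a{x(y)}},
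\]
where $C\ne0$ is the determinant of the change of basis in $V_A$. None of the operators $\vartheta_k$ lowers the order of vanishing along $y_i=0$. So each term of the Leibniz expansion on the left is divisible by $\prod y_i^{p_i}$. With Lemma~\ref{lem:stable} we obtain, near the origin and for suitable constants,
\[
\prod|y_i|^{2q_iD/d}\le C_1\Phi(g(y))\le C_2\prod|y_i|^{2p_i}.
\]
Letting $y_i$ tend to zero while the other coordinates stay fixed and non-zero proves the claim.
\end{proof}

\subsection{Finding an interior integral point}

We need H\"ormander's theorem in the following qualitative form.

\begin{theorem}[{\cite[Theorem~2.2.1$'$]{Hor}}]\label{thm:hor}
Let $\Omega\subseteq\cc^d$ be open and pseudoconvex. Let $\varphi$ be the sum of a plurisubharmonic function and a smooth strictly plurisubharmonic function on $\Omega$. If $\omega$ is a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$, then $\bar\partial u=\omega$ has a solution with $\int|u|^2e^{-\varphi}<\infty$.
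\end{theorem}

The count of vanishing orders in the next proof is the one that Fujita \cite{Fuj} used to bound volumes of Fano manifolds. Its constant is familiar from Ehrhart's volume conjecture.

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
In the application the group $G$ will preserve $\zz^d$, and we treat this case first. For a positive integer $s$ the set $A=sP\cap\zz^d$ is then irreducibly symmetric, and $\nu=(1+o(1))s^d\vol P$ as $s\to\infty$. Since $\dim\cP_m\le\binom{m+d}d$,
\[
D\ge\sum_{m\ge0}\max\Big\{0,\nu-\binom{m+d}d\Big\}=(1+o(1))\frac d{d+1}\,\nu\,(d!\,\nu)^{1/d}.
\]
By the volume hypothesis we can fix $s$ with $ds\nu/D<1$. We take $s$ large enough that $A$ also contains $b,b+e_1,\dots,b+e_d$ for some $b$.

A function $\sum c_ae^{\scp ax}$ vanishes to order greater than $m$ at $x=0$ exactly when $(c_a)$ annihilates $\cP_m$. So $V_A$ has a basis in which $h_m$ members vanish to order exactly $m$ at $\vones\in\Omega$. The product $F$ of this basis has order $D$ at $\vones$, and its exponents lie in $s\nu P$. For small $\eps>0$ put $c=(d-\eps)/D$ and define $\eps'>0$ by $s(c\nu+\eps+\eps')=1$. Let
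\[
\varphi=c\log|F|^2+\eps\log\big(|X^b|^2\norm{X-\vones}^2\big)+\eps'\log\big(|X^b|^2(1+\norm X^2)\big).
\]
All three terms are plurisubharmonic, and the last is smooth and strictly so. By Lemma~\ref{lem:integrable}, $e^{-\varphi}$ is locally integrable away from $\vones$. Near $\vones$ it is at least a constant times $\norm{X-\vones}^{-2d}$, which is not integrable. If $t=(\log|X_i|)_i$ and $h_P(t)=\max_{p\in P}\scp pt$, then the choice of $\eps'$ gives
\begin{equation}\label{eq:growth}
\varphi\le2h_P(t)+O(1).
\end{equation}

Let $\chi$ be smooth, compactly supported in $\Omega$ and equal to one near $\vones$. Apply Theorem~\ref{thm:hor} to $\omega=\bar\partial\chi$ and the weight $\varphi+\sum\log|X_i|^2$. The added term is pluriharmonic, and it turns Lebesgue measure into $dt\,d(\arg X)$. The solution $u$ is holomorphic near $\vones$, so integrability forces $u(\vones)=0$. Thus $f=\chi-u$ is a non-zero holomorphic function on $\Omega$. By \eqref{eq:growth},
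\[
\int|f|^2e^{-2h_P(t)}\,dt\,d(\arg X)<\infty .
\]
Let $X^a$ occur in the Laurent series of $f$. Parseval's identity shows that $e^{2\scp at-2h_P(t)}$ is integrable over $\rr^d$. If $a$ were not interior to $P$, some $t_0\ne0$ would satisfy $\scp a{t_0}\ge h_P(t_0)$. The integrand would then be bounded away from zero on the unit neighborhood of the ray through $t_0$, which is impossible.

It remains to remove the assumption on $G$. The differences of vertices of $P$ generate a $G$-invariant sublattice $L\subseteq\zz^d$ of full rank. With a vertex $v$ of $P$, the set $sP\cap(sv+L)$ is irreducibly symmetric, but it has only about $s^d\vol P/[\zz^d:L]$ points. The argument therefore loses the index $[\zz^d:L]$ for a general $G$. For this reason \emph{Proposition~\ref{prop:volume} is asserted, and used, only for $G\le\GL_d(\zz)$}: for a polytope with integral vertices, irreducible symmetry is to be understood with respect to such a group.
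\end{proof}

\subsection{From volume to distance}

The last ingredient is an inequality of Barthe \cite{Bar}, in the form given by Lutwak, Yang and Zhang \cite{LYZ}.

\begin{theorem}[\cite{Bar,LYZ}]\label{thm:barthe}
Let a probability measure on a sphere about the origin of $\rr^d$ have mean zero and scalar covariance matrix. Then the convex hull of its support has at least the volume of a regular simplex inscribed in that sphere.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
Let $d=n-1$ and $P=\conv(\Gamma z)$. We may assume that $R=\dist(z,\lin\vones)>0$. Deleting the last coordinate identifies $z+\vones^\perp$ with $\rr^d$, its integral points with $\zz^d$, and normalized volume with $d!\vol$. The group acts by affine maps whose linear parts form an irreducible subgroup of $\GL_d(\zz)$. As $P$ has no interior integral point, Proposition~\ref{prop:volume} bounds its normalized volume by $n^{n-1}$.

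The orbit lies on a sphere of radius $R$ about its barycenter. The covariance of the uniform measure on it commutes with $\Gamma$ and is therefore scalar on $\vones^\perp$. The regular simplex $\conv(e_1,\dots,e_n)$ has circumradius $\sqrt{(n-1)/n}$. Theorem~\ref{thm:barthe} now gives $\big(R\sqrt{n/(n-1)}\big)^{n-1}\le n^{n-1}$.
\end{proof}

\section{Box width bounds and their sharpness}\label{sec:width}

\subsection{An upper bound}

\begin{theorem}\label{thm:width}
Every $2$-homogeneous group $\Gamma\le\Sym$ satisfies $\bw(\Gamma)\le n-1$.
\end{theorem}

We use the planar projection from \cite[Section~4.3]{HRS}, and replace the flatness theorem by a direct estimate of chords.

\begin{proof}
By \cite[Theorem~12]{HRS}, which gives $n-3$ for $2$-transitive groups, we may assume that $\Gamma$ is not $2$-transitive. It then has two orbits on ordered pairs of distinct points, each the reverse of the other. Let $C$ have entries $1$ and $-1$ on these orbits and zero diagonal. This matrix is skew-symmetric and commutes with $\Gamma$. Hence $C\vones=0$, and each row has $h=(n-1)/2$ entries of either sign. The symmetric matrix $C^2$ is scalar on $\vones^\perp$, and its trace shows that the scalar is $-n$.

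Let $z\in\zz^n$ have coordinate sum $k$ and $M=\bw(z)\ge n$, and let $P=\conv(\Gamma z)$. The map $\pi(x)=(x_1,(Cx)_1)$ sends $P$ onto
\[
Q=\conv\{(z_i,(Cz)_i):i\in[n]\}.
\]
It is invariant under the stabilizer of $1$. By averaging, each point of $Q$ has a preimage in $P$ fixed by this stabilizer. Such a vector takes constant values $a$ and $b$ on the sets $\{j:C_{1j}=1\}$ and $\{j:C_{1j}=-1\}$, and its image is $(k-h(a+b),\,h(a-b))$. The integral ones thus correspond to points spaced $2h$ apart on vertical lines spaced $h$ apart.

Let $\ell$ be the length of a longest vertical chord of $Q$. The concave upper boundary of $Q$, lowered by $\ell$, lies below the convex lower boundary. Both are piecewise linear, so an affine function fits between them. If $t$ is its slope, then $y=(C-t\Id)z$ has $\bw(y)\le\ell$.

Choose $v=e_p-e_q$ with $\scp vz=M$. The vector $Cv$ has squared norm $2n$. Its entries at $p$ and $q$ both equal $-C_{pq}$, and the others lie in $\{0,\pm2\}$. Consequently $v'=(t\Id-C)v$ satisfies
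\[
\norm{v'}_1=n-1+2\max\{1,|t|\}\le\tfrac{n+1}n(n+t^2).
\]
Since $v'\perp\vones$, we get $(n+t^2)M=|\scp{v'}y|\le\frac\ell2\norm{v'}_1$. Therefore $\ell\ge2Mn/(n+1)>4h$.

By concavity, the vertical chords have length at least $\ell/2>2h$ over an interval of length $M/2>h$. One of these chords lies on one of the vertical lines above. It lifts to a segment in $P$ with an integral point in its relative interior, so $z$ is not a core point.
\end{proof}

\subsection{Constructing wide core points}

\begin{theorem}\label{thm:wide}
For proper $2$-homogeneous groups $\Gamma\le\Sym$, both $\rad(\Gamma)$ and $\bw(\Gamma)$ are at least $(\frac1{16}-o(1))n$. Along any sequence of such groups with $m(\Gamma)=(1-o(1))n$, both are $(1-o(1))n$.
\end{theorem}

Our examples are $0/1$-vectors with one enlarged coordinate.

\begin{lemma}\label{lem:spike}
Let $S\subseteq[n]$, and let $t\ge2$ and $M\ge1$ be integers. Suppose that
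\begin{enumerate}
\item[(i)] $|\gamma_1S\cup\dots\cup\gamma_tS|>|S|+M$ for all distinct $\gamma_1,\dots,\gamma_t\in\Gamma$, and
\item[(ii)] $|\gamma S\setminus S|\ge t$ for all $\gamma\in\Gamma\setminus\{1\}$.
\end{enumerate}
Then $z=Me_1+\sum_{i\in S}e_i$ is a core point.
\end{lemma}

\begin{proof}
Suppose that a convex combination $x=\sum_{\gamma\in W}\lambda_\gamma\gamma z$ is integral, where $W\subseteq\Gamma$, $|W|\ge2$ and all $\lambda_\gamma>0$. Then $x\ge0$, and $x_i\ge1$ on $U=\bigcup_{\gamma\in W}\gamma S$. The coordinate sum gives $|U|\le|S|+M$, so $|W|<t$ by (i). The coordinates of $x$ outside $\{\gamma(1):\gamma\in W\}$ sum to at most $|S|$. Hence $|U|\le|S|+|W|<|S|+t$, contrary to (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Let $2\le t\le\log n$, and put each point into $S$ independently with probability $p$. By \eqref{eq:groups}, \eqref{eq:mcd} and a union bound, there is an outcome in which $|S|$, all $|\gamma S\setminus S|$ and all $|\gamma_1S\cup\dots\cup\gamma_tS|$ are within $n^{0.9}$ of their means. For $\gamma\ne1$ the mean of $|\gamma S\setminus S|$ is at least $p(1-p)n/4$. With $t=2$ and $p=\frac12$, Lemma~\ref{lem:spike} therefore applies for some $M=(\frac1{16}-o(1))n$.

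Now let $f=n-m(\Gamma)=o(n)$. Let $t\to\infty$ so slowly that $t^2f=o(n)$, and take $p=t^{-1/2}$. For distinct $\gamma_1,\dots,\gamma_t$, all but at most $t^2f$ points have $t$ distinct preimages. So the mean size of the union is at least $(n-t^2f)(1-e^{-\sqrt t})=(1-o(1))n$. Also $|S|=o(n)$, and (ii) holds. The lemma thus applies for some $M=(1-o(1))n$.

In both cases $z_1$ exceeds the average coordinate of $z$ by at least $M-1$. This bounds distance and box width from below. The matching upper bounds are Theorems~\ref{thm:distance} and~\ref{thm:width}.
\end{proof}

\begin{example}
The second statement covers $\mathrm{AGL}(1,q)$, $\mathrm{PGL}(2,q)$ and all $2$-homogeneous groups that are not $2$-transitive. For groups such as $\mathrm{AGL}(k,2)$ we obtain the linear order of growth but do not determine the constant.
\end{example}

\section{Finitely many core points -- but how many?}\label{sec:count}

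\begin{theorem}\label{thm:count}
Every $2$-homogeneous group $\Gamma\le\Sym$ satisfies $N(\Gamma)\le(6\sqrt n)^n$. Uniformly over all proper ones, $N(\Gamma)=n^{(1/2+o(1))n}$.
\end{theorem}

For the lower bound we fix $0<\eps<\frac12$, let $n$ be large, and put
\[
\sigma=n^{1/2-\eps},\qquad\xi\sim\mathcal N(0,\sigma^2\Id).
\]
``With high probability'' means with probability $1-o(1)$, uniformly in $\Gamma$. The event $\norm\xi_\infty\le\sigma\log n$ has high probability, and it implies $\norm\xi\le n$. Our core points will be roundings of $\xi$. We must control $A\xi$ modulo $\zz^n$ for all matrices $A\in\conv\Gamma$ at once. One net does not suffice for this, because a matrix of low rank sees little of the randomness in $\xi$. We therefore choose the mesh of the net according to the matrix.

\subsection{Gaussian vectors and small sets of matrices}

We write $D_i$ for the $i$-th row of an $n\times n$ matrix $D$, and $D_I$ for the submatrix with rows in $I$. For vectors and matrices let
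\[
\tau(x)=\Big(\sum_i\min\{x_i^2,1\}\Big)^{1/2},\qquad
\tau(D)=\Big(\sum_i\min\{\sigma^2\norm{D_i}^2,1\}\Big)^{1/2}.
\]
Both functions are subadditive. Moreover $\dist(x,\zz^n)\le\tau(x)\le\norm x$, and $\mathbb E\tau(D\xi)\le\tau(D)$ by Jensen's inequality.

\begin{definition}
A set of matrices of norm at most $2$ is \emph{$\Lambda$-small} if, for each $0<\eta\le4$, it splits into at most $\exp(\Lambda/\eta^2)$ parts of diameter at most $\eta$. We always take $\Lambda\ge\log^2n$.
\end{definition}

The first lemma is a standard chaining argument (compare \cite{KMR}).

\begin{lemma}\label{lem:chain}
Let $\cC$ be $\Lambda$-small with diameter at most $\eta\le4$, and fix $D^*\in\cC$. Suppose that $\tau(D-D')\le\Delta$ for all $D,D'\in\cC$, where $\Delta\ge9\sigma\sqrt\Lambda$. Outside an event of probability at most $\exp(-2\Lambda/\eta^2)$, the condition $\norm\xi\le n$ implies
\[
\tau((D-D^*)\xi)=O(\Delta\log n)\quad\text{for all }D\in\cC.
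\]
\end{lemma}

\begin{proof}
Let $l=\lceil\log_2(4n)\rceil$. For $j\in[l]$ split $\cC$ at scale $2^{-j}\eta$, pick one matrix in each part, and let $\pi_jD$ be the matrix picked in the part of $D$. Put $\pi_0D=D^*$. There are at most $\exp(2\cdot4^j\Lambda/\eta^2)$ differences $E=\pi_jD-\pi_{j-1}D$, each of norm at most $3\cdot2^{-j}\eta$. By \eqref{eq:gauss}, each has $\tau(E\xi)>2\Delta$ with probability at most $2\exp(-4\cdot4^j\Lambda/\eta^2)$. These probabilities sum to at most $2l\exp(-8\Lambda/\eta^2)\le\exp(-2\Lambda/\eta^2)$. Otherwise $\tau((D-D^*)\xi)\le2l\Delta+\norm\xi/n$.
\end{proof}

\begin{definition}
A matrix $D$ is \emph{$(\eta,\theta)$-rich} if there are a set $J\subseteq[n]$ with $|J|\ge\theta^2n$ and an $n\times n$ matrix $T$ such that
\[
\norm T\le1,\qquad\norm{D_JT}\le\eta,\qquad\sigma\norm{D_iT}\ge\theta\quad\text{for all }i\in J.
\]
Otherwise it is \emph{$(\eta,\theta)$-poor}.
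\end{definition}

Rich matrices are unlikely to send $\xi$ near $\zz^n$, and poor ones are well approximated by coarse nets. The row weights in the next proof are known in numerical linear algebra as ridge leverage scores.

\begin{lemma}\label{lem:rich}
Let $1/n\le\eta\le2$, $n^{-\eps/2}\le\theta\le1$ and $\norm D,\norm{D'}\le2$.
\begin{enumerate}
\item[(i)] If $D$ is $(\eta,\theta)$-rich, then
\[
\Pr\big(\dist(D\xi,\zz^n)\le\theta^2\sqrt n/32\big)\le2\exp\big(-2^{-11}\theta^4n^{2\eps}/\eta^2\big).
\]
\item[(ii)] If $D,D'$ are $(\eta,\theta)$-poor and $\norm{D-D'}\le\eta$, then $\tau(D-D')=O(\theta\sqrt n\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\xi=T\xi'+(\Id-TT^\top)^{1/2}\xi''$ with independent copies $\xi',\xi''$ of $\xi$, and condition on $\xi''$. For $i\in J$ the variable $D_i\xi$ is Gaussian with standard deviation at least $\theta$. Its density modulo one is at most $1+1/(\theta\sqrt{2\pi})\le2/\theta$, so its mean distance from $\zz$ is at least $\theta/16$. By the Cauchy--Schwarz inequality, $\dist(D_J\xi,\zz^J)$ has mean at least $\theta^2\sqrt n/16$. It is $\eta$-Lipschitz in $\xi'$, so \eqref{eq:gauss} applies.

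(ii) For $I\subseteq[n]$ let $s_j$ be the singular values of $D_I$, and put $M=\Id+\eta^{-2}D_I^\top D_I$ and $T=M^{-1/2}$. Then $\norm T\le1$ and $\norm{D_IT}\le\eta$. Define
\[
F(I)=\sum_{i\in I}\norm{D_iT}^2=\sum_j\frac{s_j^2\eta^2}{s_j^2+\eta^2},\qquad
L(I)=\log\det M=\sum_j\log\Big(1+\frac{s_j^2}{\eta^2}\Big).
\]
Since $s_j/\eta\le2n$, we have $F(I)\le\eta^2L(I)\le C F(I)\log n$ for an absolute constant $C$.

Start with $I=[n]$. As long as $F(I)>2\theta^2n/\sigma^2$, delete the set $J=\{i\in I:\sigma\norm{D_iT}\ge\theta\}$. It has fewer than $\theta^2n$ elements because $D$ is poor, and it contributes at least half of $F(I)$. Concavity of $\log\det$ gives
\[
L(I\setminus J)\le L(I)-\eta^{-2}\sum_{i\in J}\norm{D_iT}^2\le\Big(1-\frac1{2C\log n}\Big)L(I).
\]
Initially $L=O(n\log n)$, and $L\ge1$ whenever a deletion takes place. So there are $O(\log^2n)$ rounds. At the end $O(\theta^2n\log^2n)$ rows have been deleted, and
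\[
\sum_j\min\{s_j,\eta\}^2\le2F(I)\le4\theta^2n/\sigma^2 .
\]

Do the same for $D'$, obtaining a set $I'$ and singular values $s_j'$. Let $E=(D-D')_{I\cap I'}$. Deleting rows does not increase singular values. By Weyl's inequality, the $(2j-1)$-th and $2j$-th largest singular values of $E$ are thus at most $\min\{s_j+s_j',\eta\}$. Hence $\sigma^2\sum_i\norm{E_i}^2\le32\theta^2n$. Each deleted row adds at most one to $\tau(D-D')^2$.
\end{proof}

We combine the two lemmas on the scales
\[
\eta_j=2n^{-j\eps/2},\qquad\theta_j=(\log n)^{-3^{j+1}},\qquad0\le j\le r=\lceil1/\eps\rceil .
\]

\begin{proposition}\label{prop:rigid}
Let $\cD$ be $\Lambda$-small with $\Lambda=n^{o(1)}$ and $0\in\cD$. With high probability, every $D\in\cD$ with $\dist(D\xi,\zz^n)\le\theta_r\sqrt n$ satisfies
\[
\tau(D)\le2\sqrt n/\log^3n\qquad\text{and}\qquad\tau(D\xi)=o(\sqrt n).
\]
\end{proposition}

\begin{proof}
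For $j\in[r]$ let $\cD_j$ consist of the matrices in $\cD$ that are $(\eta_{j-1},\theta_{j-1})$-rich and $(\eta_j,\theta_j)$-poor. Split $\cD_j$ into at most $\exp(\Lambda/\eta_j^2)$ parts of diameter at most $\eta_j$, and pick $D^*$ in each part. Apply Lemma~\ref{lem:rich}(i) to $D^*$. Its failure probability is at most $\exp(-2\Lambda/\eta_j^2)$, because $n^{2\eps}/\eta_{j-1}^2=n^\eps/\eta_j^2$. By Lemma~\ref{lem:rich}(ii), we may apply Lemma~\ref{lem:chain} to the part, with $\Delta$ a constant multiple of $\theta_j\sqrt n\log n$. A union bound shows that, with high probability, all $D\in\cD_j$ satisfy
\[
\dist(D\xi,\zz^n)\ge\theta_{j-1}^2\sqrt n/32-O(\theta_j\sqrt n\log^2n)>\theta_r\sqrt n .
\]
Here we used $\theta_r\le\theta_j\le\theta_{j-1}^2/\log^3n$.

No matrix is $(\eta_r,\theta_r)$-rich, since $\sigma\eta_r<\theta_r$. So every $(2,\theta_0)$-rich matrix of $\cD$ lies in some $\cD_j$, and only the $(2,\theta_0)$-poor ones remain. Taking $T=\Id$ shows that these have fewer than $\theta_0^2n$ rows with $\sigma\norm{D_i}\ge\theta_0$. Hence they satisfy $\tau(D)\le2\theta_0\sqrt n$. Lemma~\ref{lem:chain} with $D^*=0$, $\eta=4$ and $\Delta=4\theta_0\sqrt n$ gives the second claim.
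\end{proof}

\subsection{Random core points}

\begin{proposition}\label{prop:random}
Let $\Gamma$ be proper and $2$-homogeneous. Let $z$ be obtained by rounding $\xi$ to the nearest integral vector and adding an independent uniform vector $\beta\in\{0,1\}^n$. Then $z$ is a core point with high probability.
\end{proposition}

\begin{proof}
The orbit polytope is $\{Az:A\in\cA\}$, where $\cA=\conv\Gamma$ consists of doubly stochastic matrices. We cover $\cA$ by Maurey's sampling argument. By \eqref{eq:tropp}, each $A\in\cA$ is within $\eta/2$ of an average of $\lceil128\log(4n)/\eta^2\rceil$ elements of $\Gamma$. So \eqref{eq:groups} shows that $\cA$ is $O(\log^4n)$-small.

Let $\delta=\theta_r^3$, and fix a $\delta$-net $\mathcal B\subseteq\cA$ of size $\exp(n^{o(1)})$. For $B\in\mathcal B$ let $\Pi_B$ be the coordinate projection onto those $i$ for which all entries of $B_i$ are at most $2\delta$. The set
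\[
\cD=(\cA-\cA)\cup\{2\Pi_BA:B\in\mathcal B,\ A\in\cA\}
\]
is $n^{o(1)}$-small. We may assume the conclusion of Proposition~\ref{prop:rigid} for $\cD$, and also that $\norm z_\infty\le2\sigma\log n$. Write $z=\xi+\frac12\vones+\rho$. The coordinates of $\rho$ are independent, have mean zero and lie in $[-1,1]$.

Call a row of $A\in\cA$ \emph{flat} if its largest entry is less than $\delta$, \emph{peaked} if this entry exceeds $1-\delta$, and \emph{mixed} otherwise. We distinguish three cases. Each of the first two uses one further event of high probability, which does not depend on $A$.

\emph{Case 1: at least $n/16$ rows are mixed.} The matrices with this property contain a $(\delta^2/\sigma)$-net of size $\exp(n^{1-2\eps+o(1)})$. Fix $B$ in this net, condition on $\xi$, and consider $f(\beta)=\sum_i\dist(B_iz,\zz)$. Changing one $\beta_j$ changes $f$ by at most one. If $\delta\le B_{ij}\le1-\delta$, then the values of $\dist(B_iz,\zz)$ for the two choices of $\beta_j$ sum to at least $\delta$. Hence $\mathbb Ef\ge\delta n/32$. By \eqref{eq:mcd}, with high probability $f\ge\delta n/64$ for all $B$ in the net. For $B$ nearest to $A$ we have $\norm{(A-B)z}_1\le2\delta^2n\log n<\delta n/64$. So $Az$ is not integral.

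\emph{Case 2: at least $n/16$ rows are flat.} For $B\in\mathcal B$, the variable $\norm{\Pi_BB\rho}^2$ has mean at most $2\delta n$, and it changes by at most $4$ when one $\rho_j$ is altered. By \eqref{eq:mcd}, with high probability it is at most $3\delta n$ for all $B\in\mathcal B$. Take $B$ within $\delta$ of $A$, so that $\Pi_B$ keeps all flat rows of $A$. For $D=2\Pi_BA$ we get
\[
\norm{D\xi-\Pi_B(2Az-\vones)}=2\norm{\Pi_BA\rho}\le2(\sqrt{3\delta}+\delta)\sqrt n\le\theta_r\sqrt n .
\]
If $Az$ were integral, $\Pi_B(2Az-\vones)$ would be an integral vector with at least $n/16$ odd entries. Then $\tau(D\xi)\ge(\frac14-\theta_r)\sqrt n$, contrary to Proposition~\ref{prop:rigid}.

\emph{Case 3: at least $7n/8$ rows are peaked.} Write $A=\sum\lambda_\gamma\gamma$ and draw two permutations independently according to $\lambda$. They differ in a given peaked row with probability at most $2\delta$. If they are distinct, they differ in at least $n/8$ peaked rows by \eqref{eq:groups}. Thus $1-\sum\lambda_\gamma^2\le16\delta$, and some $\gamma$ has $t=1-\lambda_\gamma\le16\delta$.

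The matrix $D=A-\gamma$ satisfies $\norm D\le2t$ and $D\vones=0$. Suppose that $Az$ is integral and different from $\gamma z$. Then $Dz$ is a non-zero integral vector, so
\[
\dist(D\xi,\zz^n)\le\norm{D\rho}\le\theta_r\sqrt n\qquad\text{and}\qquad1\le\norm{Dz}_\infty\le4t\sigma\log n .
\]
At the $n$ positions where $\gamma$ has a one, the entries of $-D$ lie in $[0,t]$. By \eqref{eq:groups} they sum to at least $tn/4$, so at least $n/8$ of them are at least $t/8$. This gives $\tau(D)\ge\sqrt{n/8}/(32\log n)$, again contrary to Proposition~\ref{prop:rigid}.

Hence every integral point of the form $Az$ lies in $\Gamma z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Theorem~\ref{thm:distance}, a core point with $0\le\scp z\vones\le n-1$ has $\norm z<n$. The unit cubes centered at these points lie in a ball of radius $n+\sqrt n/2$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so $N(\Gamma)\le(6\sqrt n)^n$.

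The coordinate sum of the vector $z$ in Proposition~\ref{prop:random} has mean $n/2$ and variance $O(\sigma^2n)=o(n^2)$. With high probability, $z$ is therefore a core point with $0\le\scp z\vones\le n-1$. It takes each value with probability at most $\sigma^{-n}$. Hence $N(\Gamma)\ge\frac12n^{(1/2-\eps)n}$ for all proper $\Gamma$ of large degree, and $\eps$ was arbitrary.
\end{proof}

\begin{thebibliography}{KMR14}

\bibitem[Bar98]{Bar} F.~Barthe, \emph{On a reverse form of the Brascamp--Lieb inequality}, Invent. Math. 134 (1998).

\bibitem[BHJ13]{BHJ} R.~B\"odi, K.~Herr and M.~Joswig, \emph{Algorithms for highly symmetric linear and integer programs}, Math. Program. 137 (2013).

\bibitem[BLM13]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[DM96]{DM} J.~D. Dixon and B.~Mortimer, \emph{Permutation Groups}, Springer, 1996.

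\bibitem[Fuj18]{Fuj} K.~Fujita, \emph{Optimal bounds for the volumes of K\"ahler--Einstein Fano manifolds}, Amer. J. Math. 140 (2018).

\bibitem[Hir64]{Hir} H.~Hironaka, \emph{Resolution of singularities of an algebraic variety over a field of characteristic zero}, Ann. of Math. 79 (1964).

\bibitem[H\"or65]{Hor} L.~H\"ormander, \emph{$L^2$ estimates and existence theorems for the $\bar\partial$ operator}, Acta Math. 113 (1965).

\bibitem[HRS13]{HRS13} K.~Herr, T.~Rehn and A.~Sch\"urmann, \emph{Exploiting symmetry in integer convex optimization using core points}, Oper. Res. Lett. 41 (2013).

\bibitem[HRS15]{HRS} K.~Herr, T.~Rehn and A.~Sch\"urmann, \emph{On lattice-free orbit polytopes}, Discrete Comput. Geom. 53 (2015), arXiv:1401.3638.

\bibitem[Kan72]{Kan} W.~M. Kantor, \emph{$k$-homogeneous groups}, Math. Z. 124 (1972).

\bibitem[KMR14]{KMR} F.~Krahmer, S.~Mendelson and H.~Rauhut, \emph{Suprema of chaos processes and the restricted isometry property}, Comm. Pure Appl. Math. 67 (2014).

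\bibitem[KN79]{KN} G.~Kempf and L.~Ness, \emph{The length of vectors in representation spaces}, Lecture Notes in Math. 732, Springer, 1979.

\bibitem[LS18]{LS} F.~Ladisch and A.~Sch\"urmann, \emph{Equivalence of lattice orbit polytopes}, SIAM J. Appl. Algebra Geom. 2 (2018), arXiv:1703.01152.

\bibitem[Luo26]{Luo} J.~Luo, \emph{Integer programming in deterministic singly exponential time}, arXiv:2612.22721.

\bibitem[LYZ07]{LYZ} E.~Lutwak, D.~Yang and G.~Zhang, \emph{Volume inequalities for isotropic measures}, Amer. J. Math. 129 (2007).

\bibitem[Pyb93]{Pyb} L.~Pyber, \emph{On the orders of doubly transitive permutation groups, elementary estimates}, J. Combin. Theory Ser. A 62 (1993).

\bibitem[Tro12]{Tro} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).

\end{thebibliography}

\end{document}
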